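\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{One Chord, Two Queries: An Elementary Proof of the\\ CMI Error Bound in Event Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fault logs, clinical records and other event sequences can be searched for causal links by computing conditional mutual information (CMI) from an autoregressive model. The main theorem of Math's \textsc{seq2cause} paper bounds the error of this computation by the model's prediction error. Its proof rests on the Alicki--Fannes--Winter and Pinsker inequalities. We give a self-contained proof by one-variable calculus that uses neither. Subtracting a chord from the binary entropy turns the CMI error into a difference of increments of one concave function, and a slope estimate bounds those increments. If $\epsilon_T$ is the prediction error on the binary target, the result is $\min\{\ln2,\,4\sqrt{\epsilon_T}+\epsilon_T\}$. This implies the original bound for every $\epsilon_T$, with its stated constants, and removes its logarithmic factor.
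\end{abstract}

\section{Introduction}

Does a fault code make a later breakdown more likely, given everything logged before it? Does a treatment say anything about the next diagnosis? Such questions ask whether the CMI $I$ between a candidate cause $E$ and a binary target $T$ is positive. In \textsc{seq2cause}, Math~\cite{math} estimates $I$ by querying a pretrained autoregressive (AR) model twice, with and without the cause, and averaging over $N$ histories. Theorem~1 of that paper states that the estimate $\hat I_N$ satisfies
\begin{equation}\label{eq:source}
\limsup_{N\to\infty}|\hat I_N-I|\;\le\;2\Phi\bigl(\sqrt{\epsilon_T/2}\bigr)\;\le\;2\Phi\bigl(\sqrt{\epsilon/2}\bigr),
\qquad
\Phi(\delta)=\delta\ln2+(1+\delta)\,h\Bigl(\frac{\delta}{1+\delta}\Bigr).
\end{equation}
Here $h$ is the binary entropy, $\epsilon$ is the model's excess cross-entropy, and $\epsilon_T$ is its error on the target alone.

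The original proof splits $I$ into two conditional entropies and applies a general continuity theorem to each. Our starting point is to keep them together. Their difference is unchanged when a line is subtracted from $h$, and we choose the chord through the model's predictions for $E=0$ and $E=1$. \textbf{The model's distribution of the cause then drops out, and what remains is an inequality in one variable.} This gives:
\begin{itemize}
\item \textbf{An elementary proof.} One identity and one calculus lemma (Lem.~\ref{lem:increment}) bound the error. No continuity theorem, auxiliary distribution or total variation estimate is needed.
\item \textbf{The full statement.} The first inequality of \eqref{eq:source} is obtained from the mean errors on the target alone, with no smallness condition (Thm.~\ref{thm:main}).
\item \textbf{A lower noise floor.} The same lines give order $\sqrt{\epsilon_T}$, which is optimal, in place of $\sqrt{\epsilon_T}\ln(1/\epsilon_T)$.
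\end{itemize}

\section{Related Work}

\paragraph{Continuity in Total Variation.}
Math and Lienhart~\cite{trace} bounded causal identification error by prediction error for event-to-event tests, and \cite{math} also covers outcomes. The proof in \cite{math} combines Pinsker's inequality with the Alicki--Fannes--Winter inequality~\cite{af,winter}. Alhejji and Smith~\cite{as} found the sharp classical form of the latter. Berta et al.~\cite[App.~A]{berta} recently gave a short proof of that form through a comparison distribution and data processing.

\paragraph{Continuity in Square-Root Coordinates.}
The idea of removing the logarithm by working with square roots of probabilities is known. Sekatski et al.~\cite{sekatski} proved that entropy is Lipschitz in angular distance. Liu et al.~\cite{liu} extended this to classical conditioning, and Tan and Tan~\cite{tan} to quantum conditioning. A square-root rate in the \emph{joint} divergence already follows from~\cite{liu}.

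All these results need the joint laws of $(E,T)$ to be close when they are applied to the entropy of $T$ given $E$. A small $\epsilon_T$ does not ensure this. If $T$ is an independent fair coin under both laws, then $\epsilon_T=0$ however much the laws of $E$ differ. The proof in \cite{math} passes over this point, and substituting a sharper continuity theorem does not address it. The chord removes the need to compare joint laws (Tab.~\ref{tab:routes}).

\paragraph{Geometry of Binary Channels.}
Viewing mutual information as the gap between the entropy curve and a chord is classical in the computation of channel capacity, as is interpolating the row entropies by a linear function~\cite{muroga,shannon}. The scalar facts \eqref{eq:tangent}--\eqref{eq:hellinger} below are also standard. Our contribution is to use the chord of one channel to compare it with another, together with the increment bound of Lem.~\ref{lem:increment}.

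\begin{table}[t]
\centering\small
\caption{\textbf{What each route to a CMI error bound requires.}}
\label{tab:routes}
\begin{tabular}{lll}
\toprule
\textbf{Route}&\textbf{Construction}&\textbf{Laws that must be close}\\
\midrule
\cite{math}, via \cite{winter}&Jordan decomposition, common mixture, Pinsker&joint laws\\
via \cite{berta}&comparison law, data processing, Pinsker&joint laws\\
via \cite{liu}&great-circle path, second moment of surprisal&joint laws\\
This paper&one chord, one slope bound&target predictions only\\
\bottomrule
\end{tabular}
\end{table}

\section{Notations and Problem Formulation}\label{sec:setup}

\paragraph{Notations.}
Alphabets are finite, logarithms are natural, and $0\ln0=0$. For $x,y\in[0,1]$ put
\[
h(x)=-x\ln x-(1-x)\ln(1-x),\qquad
d(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}.
\]

\paragraph{Data-Generating Process.}
Let $Z=X_{<t}$ be the history, and let $V$ be the next event $X_{t+1}$ or an outcome $Y_j$. The cause $E$ is a binary function of $X_t$, and the target $T$ is a binary function of $V$. Given $Z=z$, the truth $P$ and the model $P_\theta$ each specify a joint law of $(X_t,V)$. Suppressing $z$, write for $e\in\{0,1\}$
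\begin{align*}
a_e&=P(E=e\mid z),& p_e&=P(T=1\mid e,z),& p&=P(T=1\mid z)=\textstyle\sum_e a_ep_e,\\
b_e&=P_\theta(E=e\mid z),& q_e&=P_\theta(T=1\mid e,z),& q&=P_\theta(T=1\mid z)=\textstyle\sum_e b_eq_e.
\end{align*}
Probabilities conditional on null events are fixed arbitrarily, and terms of weight zero are omitted.

\paragraph{Conditional Mutual Information.}
The true and modelled information at $z$ are
\begin{equation}\label{eq:info}
\begin{aligned}
i(z)&=\sum_e a_e\,d(p_e\|p)=h(p)-\sum_e a_eh(p_e),\\
i_\theta(z)&=\sum_e b_e\,d(q_e\|q)=h(q)-\sum_e b_eh(q_e).
\end{aligned}
\end{equation}
Both lie in $[0,\ln2]$. With $Z,Z_1,Z_2,\dots$ i.i.d.\ from a law $\mu$, set
\[
I=\E\,i(Z),\qquad I_\theta=\E\,i_\theta(Z),\qquad \hat I_N=\frac1N\sum_{l=1}^N i_\theta(Z_l).
\]
The law $\mu$ is arbitrary, but it is the same in $I$ and in $\hat I_N$. This is the teacher-forcing regime in which \cite{math} proves its theorem. Appendix~\ref{app:assumptions} shows that \eqref{eq:source} is false without it.

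\section{The Chord Framework}

\subsection{Assumptions and Oracle Model}

For variables $U,W$, write $D(U\mid W)=\E\,D_{\mathrm{KL}}\bigl(P(U\mid W)\,\|\,P_\theta(U\mid W)\bigr)$, where the mean is taken with $Z\sim\mu$ and the other variables drawn from $P$. The \emph{target error} is the larger of the mean errors of the two queries:
\begin{equation}\label{eq:epsT}
\epsilon_T=\max\bigl\{D(T\mid Z),\,D(T\mid E,Z)\bigr\}
=\max\Bigl\{\E\,d(p\|q),\ \E\sum_e a_e\,d(p_e\|q_e)\Bigr\}.
\end{equation}
Our bounds increase with $\epsilon_T$, so they remain true if the means are replaced by worst cases. The oracle assumption serves only to compare $\epsilon_T$ with $\epsilon$.

\begin{assumption}[$\epsilon$-Oracle]\label{ass:oracle}
One of the following holds:
\begin{itemize}
\item[(a)] \emph{per query:} $D(V\mid Z)\le\epsilon$ and $D(V\mid E,Z)\le\epsilon$;
\item[(b)] \emph{per step:} $D(X_t\mid Z)\le\epsilon$ and $D(V\mid X_t,Z)\le\epsilon$.
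\end{itemize}
\end{assumption}

The proofs in \cite{math} apply the oracle bound to each query, as in (a), which is how they obtain $\epsilon_T\le\epsilon$. Its Assumption~1 is worded per step, as in (b). We cover both.

\subsection{The Scalar Primitive}

\begin{lemma}[Increment Bound]\label{lem:increment}
Let $G=h-L$ with $L$ affine, and let $y\in[0,1]$ satisfy $G(y)\ge\max\{G(0),G(1)\}$. If $x\in[0,1]$ and $k=d(x\|y)<\infty$, then
\[
-2\sqrt k-k\;\le\;G(x)-G(y)\;\le\;2\sqrt k .
\]
\end{lemma}

\noindent\textit{(Proof Sketch)} The gap between $G$ and its tangent is the divergence $d$. Evaluating that gap at $0$ and $1$ bounds the slope of $G$ by inverse square roots. The full proof is in Appendix~\ref{app:lemma}.

\subsection{Error Bound and Sample-Level Soundness}

\begin{theorem}[CMI Error Bound]\label{thm:main}
If $\epsilon_T<\infty$, then almost surely
\begin{equation}\label{eq:main}
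\lim_{N\to\infty}|\hat I_N-I|\;\le\;\min\bigl\{\ln2,\ 4\sqrt{\epsilon_T}+\epsilon_T\bigr\}\;\le\;2\Phi\bigl(\sqrt{\epsilon_T/4}\bigr).
\end{equation}
In particular, the limit is at most $2\Phi(\sqrt{\epsilon_T/2})$. Under either form of Assumption~\ref{ass:oracle}, it is also at most $2\Phi(\sqrt{\epsilon/2})$. Under form (a), $\epsilon_T\le\epsilon$ and the whole chain \eqref{eq:source} holds.
\end{theorem}

\noindent\textit{(Proof Sketch)} Let $L$ be the chord of $h$ over $q_0,q_1$. Then $i-i_\theta$ is the increment of $G$ from $q$ to $p$, minus the average increment from $q_e$ to $p_e$. By Lem.~\ref{lem:increment}, both means lie in one interval of length $4\sqrt{\epsilon_T}+\epsilon_T$. The full proof is in Appendix~\ref{app:theorem}.

\medskip
The proof of \eqref{eq:main} uses only the two laws of $(E,T)$ given $Z$. It therefore applies to lagged tests with randomized mediators, with $\epsilon_T$ computed for those laws. It also supplies the statistical step of the soundness theorem \cite[Thm.~2]{math}.

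\begin{corollary}[Sample-Level Soundness]\label{cor:sound}
Consider finitely many candidate edges, each with its own $I$, finite $\epsilon_T$ and threshold $\tau=2\Phi(\sqrt{\epsilon_T/2})$. Suppose that $I=0$ for non-edges (the Markov condition) and $I>2\tau$ for edges (strong faithfulness). Then almost surely, for all large $N$, the rule $\hat I_N>\tau$ selects exactly the edges.
\end{corollary}

\begin{remark}[Optimal Order]
Let $T=E$ under both laws, with $p=1/4$ and $q=1/4+\eta$. As $\eta\downarrow0$ we have $\epsilon_T\sim8\eta^2/3$ and $I_\theta-I\sim\eta\ln3$. The order $\sqrt{\epsilon_T}$ therefore cannot be improved. We do not claim that the constant $4$ is best.
\end{remark}

\section{Conclusion}

For a binary cause and a binary target, mutual information is the height of the entropy curve above a chord. Measuring both the truth and the model against the model's chord reduces the CMI error bound to a slope estimate. It also explains why accuracy on the target is enough, even when the model predicts the cause poorly.

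\appendix

\section{Assumptions and Limitations}\label{app:assumptions}

These examples explain the conventions in the statement. They are not used in the proof. In each, the alphabet is $\{0,1\}$, $E=X_t$ and $T=X_{t+1}$.

\paragraph{Teacher Forcing.}
The main text of \cite{math} describes histories generated by the model, whereas its proof uses observed histories. If $\hat I_N$ uses the model's histories and $I$ uses the true ones, then \eqref{eq:source} fails.

To see this, let each of the first $t$ symbols be $0$ surely under $P$, and $0$ with probability $\exp(-\epsilon)$, independently, under $P_\theta$. Under both laws, let $X_t$ be a fair coin. Let $X_{t+1}$ copy it after an all-zero history and be a fresh fair coin otherwise. Every step has divergence at most $\epsilon$, and both queries are exact. Yet $I=\ln2$, while $\hat I_N\to\exp(-t\epsilon)\ln2$. For $\epsilon=10^{-3}$ and $t=10^3$, the error exceeds $0.43$, whereas $2\Phi(\sqrt{\epsilon/2})<0.25$.

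In general, sampling from $\nu$ in place of $\mu$ adds at most $\mathrm{TV}(\mu,\nu)\ln2$ to \eqref{eq:main}, because $0\le i_\theta\le\ln2$. The example attains this term.

\paragraph{Both Queries.}
The target error must include the query without the cause. Let $X_t=0$ under $P$, let $P_\theta(X_t=0)=\exp(-\epsilon)$ with $\epsilon>0$, and let $X_{t+1}=X_t$ under both laws. Then $D(T\mid E,Z)=0$, but $I=0<I_\theta$.

If the model instead copies a $0$ only with probability $\exp(-\epsilon)$, then Assumption~\ref{ass:oracle}(b) still holds and $\epsilon_T=2\epsilon$. So the comparison $\epsilon_T\le\epsilon$ does not follow from form (b), although both error bounds in \eqref{eq:source} do.

\section{Proofs}

\subsection{Proof of Lem.~\ref{lem:increment} (Increment Bound)}\label{app:lemma}

For $0<u<1$ and $0\le v\le1$ we have
\begin{align}
G(v)-G(u)&=G'(u)(v-u)-d(v\|u),\label{eq:tangent}\\
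\ln(1/u)&\le(1-u)/\sqrt u,\label{eq:log}\\
d(v\|u)&\ge(\sqrt v-\sqrt u)^2+(\sqrt{1-v}-\sqrt{1-u})^2.\label{eq:hellinger}
\end{align}
In \eqref{eq:tangent} the affine part cancels, and the rest follows on substituting $h'(u)=\ln\frac{1-u}{u}$. Inequality \eqref{eq:log} is $s\le\sinh s$ at $s=\frac12\ln(1/u)$. For \eqref{eq:hellinger}, the bound $\ln r\le r-1$ at $r=\sqrt{u/v}$ gives $v\ln(v/u)\ge2v-2\sqrt{uv}$, which also holds at $v=0$. Add the same inequality for $1-v$ and $1-u$.

\begin{proof}
The case $x=y$ is trivial, and the statement is invariant under $u\mapsto1-u$. So assume $x>y$. Then $0<y<1$, since $k$ is finite.

\emph{Upper bound.} For $y\le u<1$, concavity and $G(y)\ge G(1)$ give $G(u)\ge G(1)$. By \eqref{eq:tangent} with $v=1$, followed by \eqref{eq:log},
\[
G'(u)\le\frac{\ln(1/u)}{1-u}\le\frac1{\sqrt u}.
\]
Integrating and using \eqref{eq:hellinger}, we get $G(x)-G(y)\le2(\sqrt x-\sqrt y)\le2\sqrt k$.

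\emph{Lower bound.} In the same way, $G(y)\ge G(0)$ and \eqref{eq:tangent} with $v=0$ give $G'(y)\ge\ln(1-y)/y\ge-1/\sqrt{1-y}$. By \eqref{eq:tangent} with $v=x$, and then \eqref{eq:hellinger},
\[
G(x)-G(y)+k=G'(y)(x-y)\ge-\frac{x-y}{\sqrt{1-y}}\ge-2\bigl(\sqrt{1-y}-\sqrt{1-x}\bigr)\ge-2\sqrt k.\qedhere
\]
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main} (CMI Error Bound)}\label{app:theorem}

\begin{proof}
The summands of $\hat I_N$ are bounded and i.i.d., so $\hat I_N\to I_\theta$ almost surely by the strong law of large numbers. Also $|I-I_\theta|\le\ln2$, since both lie in $[0,\ln2]$.

\paragraph{The chord.}
Fix a history with $\mu(z)>0$, and suppose first that $0<q<1$. Let $L$ be the line through $(q_0,h(q_0))$ and $(q_1,h(q_1))$, or the tangent at $q$ if $q_0=q_1$. The concave function $G=h-L$ vanishes at $q_0$ and $q_1$, is nonnegative between them, and is nonpositive at $0$ and $1$. Thus Lem.~\ref{lem:increment} applies at each of $y=q,q_0,q_1$.

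Affine functions commute with averages, so $h$ may be replaced by $G$ in \eqref{eq:info}. Since $G(q_0)=G(q_1)=0$, this gives
\begin{equation}\label{eq:identity}
\boxed{\;i(z)-i_\theta(z)=\underbrace{G(p)-G(q)}_{A(z)}\;-\;\underbrace{\sum_e a_e\bigl[G(p_e)-G(q_e)\bigr]}_{B(z)}\;}
\end{equation}
If instead $q\in\{0,1\}$, then $d(p\|q)<\infty$ forces $p=q$. Hence $i(z)=i_\theta(z)=0$, and we set $A(z)=B(z)=0$.

Apply Lem.~\ref{lem:increment} to each increment and average, using \eqref{eq:epsT} and $\E\sqrt k\le\sqrt{\E k}$. Both $\E A$ and $\E B$ then lie in $[-2\sqrt{\epsilon_T}-\epsilon_T,\ 2\sqrt{\epsilon_T}]$. Therefore
\[
|I-I_\theta|=|\E A-\E B|\le4\sqrt{\epsilon_T}+\epsilon_T.
\]
This is the error bound. It remains to express it in terms of $\Phi$ and $\epsilon$.

\paragraph{Comparison with $\Phi$.}
We have $\Phi(\delta)=\delta\ln(2/\delta)+(1+\delta)\ln(1+\delta)$. The second term is at least $\delta$, and $\Phi'(\delta)=\ln(2+2/\delta)>0$. For $0\le\delta\le1/12$, the inequality $\ln24>19/6$ gives
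\[
2\Phi(\delta)\ge2\delta(\ln24+1)\ge\tfrac{25}{3}\,\delta\ge8\delta+4\delta^2.
\]
For $\delta\ge1/12$, we get $2\Phi(\delta)\ge2\Phi(1/12)\ge25/36>\ln2$. Taking $\delta=\sqrt{\epsilon_T/4}$ proves \eqref{eq:main}.

\paragraph{From $\epsilon_T$ to $\epsilon$.}
We use two textbook properties of divergence~\cite[Ch.~2]{ct}: the chain rule $D(U,U'\mid W)=D(U\mid W)+D(U'\mid U,W)$, whose terms are nonnegative, and data processing, $D(f(U)\mid W)\le D(U\mid W)$. Under Assumption~\ref{ass:oracle}(a), data processing gives $\epsilon_T\le\epsilon$. Under (b),
\[
\epsilon_T\le D(E,T\mid Z)\le D(X_t,V\mid Z)=D(X_t\mid Z)+D(V\mid X_t,Z)\le2\epsilon.
\]
In both cases $\epsilon_T/4\le\epsilon/2$. The remaining claims follow from \eqref{eq:main} because $\Phi$ is increasing.
\end{proof}

\subsection{Proof of Cor.~\ref{cor:sound} (Sample-Level Soundness)}

\begin{proof}
For an edge, Thm.~\ref{thm:main} gives $\hat I_N\to I_\theta\ge I-\tau>\tau$. For a non-edge with $\epsilon_T>0$, it gives $\hat I_N\to I_\theta\le2\Phi(\sqrt{\epsilon_T/4})<\tau$. For a non-edge with $\epsilon_T=0$, it gives $I_\theta=0$. The nonnegative summands of $\hat I_N$ then vanish almost surely, so $\hat I_N=0=\tau$. Each of the finitely many decisions is therefore correct for all large $N$, almost surely.
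\end{proof}

\end{document}
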